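# Probability Inequalities with Two Finite Population Corrections for Sums of Numbers and Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential bounds are given for the sum of $n$ items drawn without replacement from $N>n$ real numbers or, more generally, Hermitian matrices. The main result is an inequality of Bennett's type in which both parameters respond to the sampling fraction. The variance is multiplied by $(N-n)/(N-1)$. The largest deviation from the mean, taken upward if $n\le N/2$ and downward otherwise, is multiplied by $|N-2n|/(N-1)$. For every $n$ and $N$, the first factor is best possible in the bound on the moment generating function, and so is the second, given the first. A companion result extends Serfling's inequality to matrices, with the usual correction $(N-n)/(N-1)$ in place of $1-(n-1)/N$. No commutativity is assumed. For $d\times d$ matrices the bounds carry the customary factor $d$.

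## 1. Introduction and key results

Let $x_1,\dots,x_N$ be Hermitian $d\times d$ matrices, not all equal. The case $d=1$ is that of a population of real numbers. Let $X_1,\dots,X_N$ be the items in uniformly random order, put $S_k=X_1+\dots+X_k$, and fix a sample size $1\le n<N$. We write $\lambda(B)$ for the largest eigenvalue of $B$ and $\preceq$ for the semidefinite order. In matrix formulas, a number stands for that multiple of the identity. The population parameters are

$$\mu=\frac1N\sum_i x_i,\qquad V=\frac1N\sum_i(x_i-\mu)^2,\qquad \sigma^2=\lambda(V),$$

together with the least and greatest eigenvalues $a$ and $b$ occurring among the $x_i$. Put $f_n=(n-1)/(N-1)$ and

$$\beta=\begin{cases}\max_i\lambda(x_i-\mu),&n\le N/2,\\ \max_i\lambda(\mu-x_i),&n>N/2,\end{cases}\qquad\qquad \kappa=\frac{|N-2n|}{N-1}\,\beta. \tag{1.1}$$

Since $x_i-\mu=N^{-1}\sum_{l\ne i}(x_i-x_l)$, we have

$$\kappa\le|1-2n/N|\,(b-a). \tag{1.2}$$

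The probability to be bounded is

$$P_n(t)=P[\lambda(S_n-n\mu)\ge nt],\qquad t>0.$$

For $d=1$, Serfling (1974) proved

$$P_n(t)\le\exp\left[-\frac{2nt^2}{(1-(n-1)/N)(b-a)^2}\right]. \tag{1.3}$$

He asked for a version governed by $\sigma^2$, and for one with the usual correction $1-f_n$. The theorems of Section 2 supply both, for every $d$. They also show that the sampling fraction acts a second time, through $\kappa$. Let $H(\xi)=(1+\xi)\log(1+\xi)-\xi$.

**Corollary 1.1.** *For $t>0$,*

$$P_n(t)\le d\exp\left[-\frac{(1-f_n)n\sigma^2}{\kappa^2}H\left(\frac{\kappa t}{(1-f_n)\sigma^2}\right)\right]\le d\exp\left[-\frac{nt^2}{2(1-f_n)\sigma^2+\frac23\kappa t}\right], \tag{1.4}$$

*where the middle expression is read as its limit if $\kappa=0$. If $0<\delta<1$ and $L=\log(d/\delta)$, then with probability at least $1-\delta$,*

$$\lambda(S_n/n-\mu)\le\sigma\sqrt{\frac{2(1-f_n)L}{n}}+\frac{\kappa L}{3n}. \tag{1.5}$$

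For real populations, the closest earlier result is the Bernstein–Serfling inequality of Bardenet and Maillard (2015, Corollary 3.6). It has the form (1.5), at level $1-2\delta$, with a variance factor at least $1-f_n$ and with a coefficient of $L/n$ at least $\frac43(b-a)$. By (1.2), our coefficient is at most $\frac13|1-2n/N|(b-a)$.

For populations of zeros and ones, Greene and Wellner (2017) give a Bennett bound with the exact variance and with $1$ in place of $\kappa$. The Bernstein bound of Barber (2024) covers weighted sums, but its range term does not vanish as $n/N\to\frac12$. Lee and Kim (2026) prove a sub-Gaussian bound with variance parameter $(1+O(1/N))N\sigma^2/4$ for all $n$. That bound has no range term but does not follow the sampling fraction, and it is not in general comparable with (1.4).

For matrices, Gross and Nesme (2010) showed that Hoeffding's (1963) comparison with independent sampling remains valid. With the matrix Bennett inequality of Tropp (2012), it gives (1.4) for $n\le N/2$ with both corrections omitted. The inequalities for combinatorial sums of Mackey et al. (2014) and Cheng and Barber (2026) also apply, but they do not have the second correction.

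When only $a$ and $b$ are known, we have the following bound.

**Corollary 1.2.** *For $t>0$,*

$$P_n(t)\le d\exp\left[-\frac{2nt^2}{(1-f_n)(b-a)^2}\right]. \tag{1.6}$$

For $d=1$ and $n\ge2$ this is sharper than (1.3). Real populations can be reduced to two-valued ones, but, as Lee and Kim point out for their own reduction, there is no immediate analogue for noncommuting matrices.

Our proofs keep Serfling's martingale, but use it to decompose an entropy rather than to iterate a bound on moment generating functions. The dependence between the draws leaves a term in $(S_n-n\mu)^2$. We control that term by a second derivative test at the point where the desired inequality would fail most. A first derivative test with respect to the population then produces $\kappa$.

## 2. General results

The matrix $S_n-n\mu$ has the same law as the centered sum of $N-n$ draws from $-x_1,\dots,-x_N$. This exchange preserves $(1-f_n)n$, $\sigma^2$, $\kappa$ and $b-a$. In the lemmas and in the proofs of the theorems we may therefore assume $n\le N/2$. Put

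$$r=N-n,\qquad j=N-2n,\qquad v=(1-f_n)n=\frac{nr}{N-1}.$$

Let $y_i=x_i-\mu$, $Y_k=X_k-\mu$, $W_k=S_k-k\mu$ and $W=W_n$. Then

$$EW^2=vV,\qquad W^2\preceq(N-1)vV,\qquad y_i^2\preceq(N-1)V. \tag{2.1}$$

The first relation is the usual variance formula. For the second, write $W=\sum c_iy_i$, where $c_i=r/N$ for sampled items and $c_i=-n/N$ for the others. Then $|Wz|^2\le(nr/N)\sum|y_iz|^2$ for every vector $z$. The third relation is the case $n=1$ of the second.

Let $E_k$ denote conditional expectation given the first $k$ indices drawn, and let $\mathcal S$ be the unordered set of the first $n$ indices. Serfling's martingale differences are

$$\Delta_k=r\left(\frac{W_k}{N-k}-\frac{W_{k-1}}{N-k+1}\right),\qquad 1\le k\le n.$$

They satisfy $E_{k-1}\Delta_k=0$, $\sum\Delta_k=W$, and

$$E[\Delta_k\mid\mathcal S]=\pi_kW,\qquad \pi_k=\frac{rN}{n(N-k)(N-k+1)},\qquad \sum_k\pi_k=1. \tag{2.2}$$

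Put $\tau=\sum\pi_k^2$.

Four more constants are needed. In sums involving the weights $w_i$ below, $i$ runs from $0$ to $n-1$ and $M=N-i$. For $n\ge2$, define

$$w_i=\frac{r^2}{M^2(M-1)^2},\qquad \eta=\frac{\sum w_i\,i(i-1)}{n(n-1)},\qquad \varepsilon=\frac{1-(N-2)\eta}{N-1},$$

$$\alpha=\frac{j(1+\eta)}{N-1}=\frac{j(1-\varepsilon)}{N-2},\qquad \zeta=\frac{N(n-1)-\eta[rN+j(N-1)]}{2(N-1)^2}.$$

For $n=1$, put $\eta=\varepsilon=\zeta=0$ and $\alpha=1$.

We begin with three lemmas. The first computes the quadratic variations of the martingale given the unordered sample.

**Lemma 2.1.** *Let $T=\sum_{k=1}^n(Y_k^2-V)$ and $\Theta=W^2-vV$, and define*

$$Q(s)=E\Big[\sum_{k=1}^n\big((1-s)E_{k-1}\Delta_k^2+s\Delta_k^2\big)\Bigm|\mathcal S\Big].$$

*Then*

$$Q(s)=vV+s(\alpha T+\varepsilon\Theta)-(1-3s)(\zeta T+\eta\Theta), \tag{2.3}$$

$$n\tau=1+\frac{(n-1)(1+N^2\eta)}{(N-1)^2}. \tag{2.4}$$

**Proof.** For $n=1$ we have $Q(s)=V+sT$ and $\tau=1$. Let $n\ge2$, and put

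$$G_1=E[Y_1^2\mid\mathcal S]=V+\frac Tn,\qquad G_2=E[Y_1Y_2\mid\mathcal S]=-\frac V{N-1}+\frac{\Theta-T}{n(n-1)}.$$

With $i=k-1$, we have

$$\Delta_k^2=w_i(MY_k+W_i)^2,\qquad E_{k-1}\Delta_k^2=w_i\Big[M\Big(NV-\sum_{l\le i}Y_l^2\Big)-W_i^2\Big].$$

Hence

$$Q(0)=\sum w_i\big[MNV-i(M+1)G_1-i(i-1)G_2\big],$$

$$Q(1)=\sum w_i\big[(M^2+i)G_1+(2iM+i(i-1))G_2\big].$$

Both are linear combinations of $V$, $T$ and $\Theta$, with coefficients that do not depend on the population. The coefficient of $V$ is $v$, because $ET=E\Theta=0$ and $EQ(s)=EW^2$.

Summing the differences $r^2[q(i+1)/(M-1)^2-q(i)/M^2]$, first for $q(i)=i$ and then for $q(i)=i(i-1)$, gives

$$\sum w_i[M^2+i(2M-1)]=n,\qquad \sum w_i[2(N-1)iM-i(i-1)]=n(n-1).$$

From the second identity and $(N-1)i=iM+i(i-1)$, we get

$$\Sigma_1:=\frac1n\sum w_i\,iM=\frac{(n-1)(1+\eta)}{2(N-1)},\qquad \Sigma_2:=\frac1n\sum w_i\,i=\frac{\Sigma_1+(n-1)\eta}{N-1}.$$

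In $Q(0)$, the coefficients of $\Theta$ and $T$ are therefore $-\eta$ and $\eta-\Sigma_1-\Sigma_2=-\zeta$. In $Q(1)$ they are

$$\eta+\frac{1+\eta}{N-1}=\varepsilon+2\eta\qquad\text{and}\qquad 1-2\Sigma_1+2\Sigma_2-\varepsilon-2\eta=\alpha+2\zeta.$$

This proves (2.3). Finally, $n\tau=n^{-1}N^2\sum w_i$ and $N^2=M^2+i(2M-1)+i(i-1)+2i$. Thus $n\tau=1+(n-1)\eta+2\Sigma_2$, which is (2.4). □

**Lemma 2.2.** *Let $2\le n\le N/2$ and $N\ge5$.*

(a) *We have $\frac{2}{3(N-1)}\le\varepsilon\le\frac1{N-1}$, $\ \frac{n-1}{2(N-1)}\le\zeta\le1$, $\ \varepsilon+2\eta\le1$ and $\alpha\eta\le\varepsilon\zeta$.*

(b) *We have $2\alpha^2\le(3-\varepsilon)v(\tau-2\varepsilon)$. In particular, $\tau\ge2\varepsilon$.*

(c) *If $j\ge1$ and $\gamma=2\zeta/(3\max(n,j))$, then $\varepsilon m-\frac32\tau m^2\le\gamma(1-3m)$ for all $m\le\frac13$.*

**Proof.** Summing the differences of $i(i-1)(i-2)/[(M+1)M(M-1)]$ gives

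$$\sum_{i=0}^{n-1}\frac{i(i-1)}{(M+1)M(M-1)(M-2)}=\frac{n(n-1)(n-2)}{3(N-1)r(r^2-1)}.$$

For $M\ge r+1$, the ratio $(M+1)(M-2)/[M(M-1)]$ lies between $(r+2)(r-1)/[r(r+1)]$ and $1$. Consequently

$$\frac{(n-2)(r+2)}{3(N-1)(r+1)^2}\le\eta\le\frac{r(n-2)}{3(N-1)(r^2-1)}\le\frac{n-1}{3r(N-1)}. \tag{2.5}$$

(a) The bounds on $\varepsilon$ follow from (2.5). In particular $\varepsilon\le\frac14$, and (2.5) also gives $\eta\le\frac1{12}$. The bounds on $\zeta$ follow from (2.5) and $0\le rN+j(N-1)\le3r(N-1)$. Thus $\eta/\zeta\le2/(3r)$. Since $\alpha\le j/(N-2)\le r/(N-1)$, we obtain $\alpha\eta/\zeta\le2/[3(N-1)]\le\varepsilon$.

(b) By (2.4),

$$(N-1)^2n(\tau-2\varepsilon)=(N-1)(j-1)+n-1+\eta\big[(n-1)N^2+2n(N-1)(N-2)\big]. \tag{2.6}$$

If $j=0$, then $n\ge3$ and the right side equals $n[4(n-1)(3n-1)\eta-1]$. This is nonnegative by the lower bound in (2.5), because

$$n-1\ge\tfrac12(n+1),\qquad 3n-1\ge\tfrac32(2n-1),\qquad n^2-4\ge n+1.$$

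If $j\ge1$ and $N\ge6$, then (2.6) gives

$$(N-1)^2v(\tau-2\varepsilon)\ge r\left(j-1+\frac{n-1}{N-1}\right)\ge j^2. \tag{2.7}$$

For $j\ge2$ the last step uses $r\ge j+2$. For $j=1$ it reads $n^2-1\ge2n$, which holds as $n\ge3$. Now (b) follows from $2(1+\eta)^2\le2(13/12)^2<3-\varepsilon$.

In the remaining case $(n,N)=(2,5)$, we have

$$\eta=0,\qquad\varepsilon=\alpha=\tfrac14,\qquad\zeta=\tfrac5{32},\qquad\tau=\tfrac{17}{32},\qquad v=\tfrac32,$$

and (b) reads $\frac18\le\frac{33}{256}$.

(c) Let $z=(1-2\varepsilon/\tau)^{1/2}$ and

$$\gamma_0=\frac\tau6(1-z)^2=\frac\varepsilon3\cdot\frac{1-z}{1+z}=\frac{2\varepsilon^2}{3\tau(1+z)^2}.$$

Since $\gamma_0(1-3m)-\varepsilon m+\frac32\tau m^2=\frac\tau6(1-z-3m)^2$, it suffices to show that $\gamma_0\le\gamma$.

If $N=5$, then $z=17^{-1/2}>\frac3{13}$, so $\gamma_0<\frac5{96}=\gamma$.

If $N\ge6$, then (2.7) and $2\varepsilon v\le2nr/(N-1)^2$ give $z^2\ge j^2/(j^2+2nr)=j^2/(n^2+r^2)$. We have $n^2+r^2\le(N-1)^2$. Also $(n/j)^2+(1+n/j)^2\le(2n-1)^2$, because $n\ge3$ or $j\ge2$. Hence $z\ge1/(2n-1)$ and $z\ge j/(N-1)$. Using (a), $\tau\ge1/n$ and $(1+z)^2\ge4z$, we obtain respectively

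$$\gamma_0\le\frac{n-1}{3n(N-1)}\le\frac{2\zeta}{3n},\qquad \gamma_0\le\frac{n}{6j(N-1)}\le\frac{2\zeta}{3j}.\qquad\square$$

For $h>0$, define

$$\psi(h)=\log\big(d^{-1}E\operatorname{tr}e^{hW}\big),\qquad \rho=\frac{e^{hW}}{E\operatorname{tr}e^{hW}},\qquad \langle B\rangle=E\operatorname{tr}(\rho B).$$

The functional $\langle\cdot\rangle$ is positive, and $\langle1\rangle=1$. Moreover,

$$\omega:=\langle W\rangle=\psi'(h),\qquad \langle W^2\rangle=\omega^2+\psi''(h).$$

The next lemma applies the familiar integral representation of relative entropy to each draw. The weights $\frac23$ and $\frac13$ that it gives to the two quadratic variations when $\theta$ is constant are those in the martingale inequality of Delyon (2009).

**Lemma 2.3.** *Let $C$ be a nonrandom Hermitian matrix and $\theta$ a continuous real function on $[0,1]$. Put*

$$D(s)=\langle Q(s)\rangle+\tau s^2\langle C^2-CW-WC\rangle.$$

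*Then*

$$h\omega-\psi(h)\ge\int_0^1(1-s)\big[2\theta(s)\omega-\theta(s)^2D(s)\big]\,ds. \tag{2.8}$$

**Proof.** Let $\Phi(G)=\operatorname{tr}(G\log G)$ for positive definite $G$, and let $R$ and $B$ be Hermitian. Choose a basis in which $G$ is diagonal, with entries $g_p$. The formula for the derivative of a matrix function (Bhatia (1997), Section V.3) gives

$$\frac{d^2}{ds^2}\Phi(G+sR)\Big|_{s=0}=\sum_{p,q}|R_{pq}|^2\,\frac{\log g_p-\log g_q}{g_p-g_q},$$

where the quotient is $1/g_p$ if $g_p=g_q$. The logarithmic mean is at most the arithmetic mean, so this is at least

$$\sum_{p,q}\frac{2|R_{pq}|^2}{g_p+g_q}\ge2\operatorname{tr}(RB)-\operatorname{tr}(GB^2). \tag{2.9}$$

The last step completes a square in each entry.

Put $\rho_k=E_k\rho$ and $R_k=\rho_k-\rho_{k-1}$. We have $E\Phi(\rho_n)=h\omega-\psi(h)-\log d$. Also $\Phi(\rho_0)\ge-\log d$, since $\operatorname{tr}\rho_0=1$. Hence

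$$h\omega-\psi(h)\ge\sum_{k=1}^nE[\Phi(\rho_k)-\Phi(\rho_{k-1})].$$

Expand each difference by Taylor's formula with integral remainder. The linear term has mean zero. In the remainder apply (2.9) with $G=\rho_{k-1}+sR_k$ and $B=\theta(s)B_k$, where $B_k=\Delta_k-s\pi_kC$.

Since $\rho$ is a function of $\mathcal S$, (2.2) gives $E\operatorname{tr}(R_kB_k)=\pi_k\omega$ and

$$E\operatorname{tr}\big[((1-s)\rho_{k-1}+s\rho_k)B_k^2\big]=\big\langle(1-s)E_{k-1}\Delta_k^2+s\Delta_k^2\big\rangle+s^2\pi_k^2\langle C^2-CW-WC\rangle.$$

Summation over $k$ yields (2.8). □

We can now prove the main result.

**Theorem 2.1.** *Let $1\le n<N$ and $A=(1-f_n)n\sigma^2$, and let $\kappa$ be given by (1.1). For $h>0$,*

$$E\operatorname{tr}\exp[h(S_n-n\mu)]\le d\exp\left[A\,\frac{e^{\kappa h}-1-\kappa h}{\kappa^2}\right], \tag{2.10}$$

*where the exponent is $Ah^2/2$ if $\kappa=0$.*

**Proof.** If $(n,N)=(2,4)$, then $W$ and $-W$ have the same law. By (2.1), for $k\ge1$,

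$$E\operatorname{tr}W^{2k}\le d\,3^{k-1}A^k\le d\cdot1\cdot3\cdots(2k-1)\,A^k.$$

Summing the exponential series gives (2.10). We exclude this case from now on.

*Step 1: an extremal counterexample.* Denote the exponent in (2.10) by $g(h)$, so that $g''=A+\kappa g'$. Keep $d$, $\beta$ and $\sigma$ fixed. By (2.1), $0<\beta^2\le(N-1)\sigma^2$. Let $\mathcal C$ be the compact set of Hermitian lists $(y_i)$ with

$$\sum y_i=0,\qquad y_i\preceq\beta,\qquad V=N^{-1}\sum y_i^2\preceq\sigma^2.$$

On $\mathcal C$ we have $\psi(h)\le n\beta h$, whereas $g(h)\ge Ah^2/2$. If the theorem fails, $\psi(h)-g(h)$ therefore attains a positive maximum over $\mathcal C\times[0,\infty)$, necessarily with $h>0$. All quantities below refer to a maximizing list and value of $h$.

At the maximum, $\omega=g'(h)>0$ and $\psi''(h)\le g''(h)$. Put

$$K=\kappa\omega,\qquad \xi=K/A,\qquad \vartheta=\psi''(h)-A,\qquad u=\langle T\rangle,$$

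so that $\vartheta\le K$. Define $\phi$ on $[0,\infty)$ by

$$\frac1{\phi(\xi)}=2\int_0^1\frac{1-s}{1+s\xi}\,ds,$$

which equals $2H(\xi)/\xi^2$ for $\xi>0$. Since $\psi(h)>g(h)$,

$$h\omega-\psi(h)<hg'(h)-g(h)=\int_0^1\frac{(1-s)\omega^2}{A+sK}\,ds=\frac{\omega^2}{2A\phi(\xi)}. \tag{2.11}$$

*Step 2: variation of the population.* Let $q=\beta/(N-1)$ and $\beta_0=\beta-q$. We show that $u\le\beta_0\omega$. Fix $\beta'>\beta_0$ and, for small $\delta>0$, consider

$$y_i(\delta)=y_i+\delta(y_i^2-V-\beta'y_i).$$

These matrices sum to zero. By (2.1),

$$y_i(\delta)\preceq y_i+\delta\Big(\frac{N-2}{N-1}y_i^2-\beta'y_i\Big).$$

For small $\delta$, the polynomial in $y_i$ on the right is increasing on $[-\|y_i\|,\beta]$, and its value at $\beta$ is less than $\beta$. Hence $y_i(\delta)\preceq\beta$.

Averaging $(y_i-\beta)(y_i+q)^2\preceq0$ and using $\beta q\le\sigma^2$, we find

$$N^{-1}\sum y_i^3\preceq(\beta-2q)V+\beta q^2\preceq\beta_0V+q(\sigma^2-V).$$

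Therefore, for small $\delta$,

$$\begin{aligned}N^{-1}\sum y_i(\delta)^2&\preceq V+2\delta\big[q(\sigma^2-V)-(\beta'-\beta_0)V\big]+O(\delta^2)\\&\preceq\sigma^2-2\delta(\beta'-\beta_0)\sigma^2+O(\delta^2)\preceq\sigma^2.\end{aligned}$$

Thus the perturbed list belongs to $\mathcal C$. Its sample sum is $W+\delta(T-\beta'W)$. Differentiating at $\delta=0$ and using maximality gives $h\langle T-\beta'W\rangle\le0$. Letting $\beta'\downarrow\beta_0$ proves the claim.

Since $\alpha\beta_0=(1-\varepsilon)\kappa$, it follows that

$$K':=\alpha u+\varepsilon\vartheta\le K. \tag{2.12}$$

*Step 3: two sufficient conditions.* Apply Lemma 2.3 with $C=\omega$. After substituting $\Theta=W^2-vV$ in (2.3), the coefficient of $vV$ is at least $1-\varepsilon-2\eta\ge0$. Since $vV\preceq A$,

$$D(s)\le A+sK'+(\varepsilon s-\tau s^2)\omega^2-(1-3s)(\zeta u+\eta\vartheta+\eta\omega^2). \tag{2.13}$$

Let $p(s)$ be the probability density on $[0,1]$ proportional to $(1-s)/(1+s\xi)^2$. Either of the following conditions makes (2.8) contradict (2.11):

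$$\text{(I)}\quad\int_0^1p(s)\,[D(s)-A-sK]\,ds\le0,\qquad\qquad\text{(II)}\quad2\int_0^1(1-s)D(s)\,ds\le A\phi(\xi).$$

Under (I), take $\theta(s)=\omega/(A+sK)$. Under (II), take $\theta(s)=\omega/(A\phi(\xi))$.

If $n=1$, then (I) follows from (2.12) and (2.13). Let $n\ge2$. The density $2(1-s)$ has first moment $\frac13$ and second moment $\frac16$. As $\tau\ge2\varepsilon$, (2.13) gives

$$2\int_0^1(1-s)D(s)\,ds\le A+K'/3. \tag{2.14}$$

If $j=0$, then $K'\le K=0$ and (II) holds. We are left with $j\ge1$. With $\gamma$ as in Lemma 2.2(c), put

$$\Xi=(\gamma-\eta)\omega^2-\zeta u-\eta\vartheta.$$

*Step 4: the case $\Xi\le0$.* The density $p$ is convex and decreasing, and it vanishes at $1$. It is therefore a mixture of the triangular densities $2(c-s)_+/c^2$, $0<c\le1$, whose first two moments are $c/3$ and $c^2/6$. Thus its mean $m$ is at most $\frac13$, and its second moment is at least $\frac32m^2$. By (2.12), (2.13) and Lemma 2.2(c),

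$$\int_0^1p(s)D(s)\,ds\le A+mK+(1-3m)\Xi\le A+mK.$$

This is (I).

*Step 5: the case $\Xi>0$.* Solving this inequality for $u$ gives

$$K'\le\frac{\alpha(\gamma-\eta)}\zeta\,\omega^2+\Big(\varepsilon-\frac{\alpha\eta}\zeta\Big)\vartheta.$$

Since $\gamma\le1$, we have $\alpha(\gamma-\eta)\le j\gamma/(N-1)$. By Lemma 2.2(a), the coefficient of $\vartheta$ lies in $[0,1/(N-1)]$. Also $\omega\le n\beta$, and both $\omega^2$ and $\vartheta$ are at most $\langle W^2\rangle\le(N-1)A$. Hence

$$\frac{j\omega^2}{N-1}\le\min(nK,jA),\qquad \vartheta\le\min\big(K,(N-1)A\big).$$

With $\xi_1=\frac12$ for $N=5$ and $\xi_1=1$ for $N\ge6$, we conclude that

$$\frac{K'}A\le\frac23\min(\xi,\xi_1)+\min\Big(\frac\xi{N-1},1\Big). \tag{2.15}$$

The function $\phi$ is a harmonic mean of increasing affine functions, so it is concave and increasing, with $\phi(0)=1$. The right side of (2.15) is piecewise linear, vanishes at $0$ and is eventually constant. To bound it by $3(\phi(\xi)-1)$, it is thus enough to check its corners.

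| Corner | Bound on the right side of (2.15) | Lower bound on $3(\phi-1)$ |
|---|---|---|
| $\xi=\frac12$, $N=5$ | $11/24$ | $3/(12\log\frac32-4)-3>0.46$ |
| $\xi=1$, $N\ge6$ | $13/15$ | $3/(4\log2-2)-3>0.88$ |
| $\xi=N-1\ge4$ | $5/3$ | $24/(5\log5-4)-3>2.9$ |

Hence $A+K'/3\le A\phi(\xi)$, and (2.14) gives (II). Every case leads to a contradiction. □

A matrix-valued choice of $C$ in Lemma 2.3 gives the companion bound.

**Theorem 2.2.** *For $1\le n<N$ and $h>0$,*

$$E\operatorname{tr}\exp[h(S_n-n\mu)]\le d\exp\big[\tfrac18h^2(1-f_n)n(b-a)^2\big]. \tag{2.16}$$

**Proof.** After shifting and scaling, we must show that $\psi(h)\le vh^2/2$ whenever $-1\preceq x_i\preceq1$. Since then $V\preceq1$, Theorem 2.1 covers $(n,N)=(2,4)$. In all other cases the inequality of Lemma 2.2(b) holds; for $n=1$ it reads $2\le3$.

The function $\operatorname{tr}\exp$ is convex, and each $x_i$ is a convex combination of Hermitian matrices with eigenvalues $\pm1$. We may therefore assume $x_i^2=1$. Then

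$$V=1-\mu^2,\qquad T=-(\mu W+W\mu).$$

If the assertion fails, $\psi(h)-vh^2/2$ has a positive maximum at some $h>0$, because $\psi$ grows at most linearly. At this point

$$\omega=vh,\qquad\langle W^2\rangle\le v+\omega^2,\qquad h\omega-\psi(h)<\frac{\omega^2}{2v}. \tag{2.17}$$

Put $\bar\mu=\langle\mu\rangle$ and $\tilde\mu=\mu-\bar\mu$. Apply Lemma 2.3 with $C=\omega-(2\alpha/\tau)\tilde\mu$, and let $\bar D=2\int_0^1(1-s)D(s)\,ds$. By (2.3),

$$3\bar D=\big\langle(3-\varepsilon)vV+\alpha T+\varepsilon W^2+\tfrac12\tau(C^2-CW-WC)\big\rangle.$$

The terms in $\tilde\mu W+W\tilde\mu$ cancel. Using (2.17), we obtain

$$3(v-\bar D)\ge\Big[\frac{\tau-2\varepsilon}2\omega^2+2\alpha\bar\mu\omega+(3-\varepsilon)v\bar\mu^2\Big]+\Big[(3-\varepsilon)v-\frac{2\alpha^2}\tau\Big]\langle\tilde\mu^2\rangle.$$

Both brackets are nonnegative by Lemma 2.2(b), so $\bar D\le v$. Now (2.8) with $\theta=\omega/v$ contradicts (2.17). □

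**Proof of Corollaries 1.1 and 1.2.** For $h>0$,

$$P_n(t)\le e^{-hnt}E\operatorname{tr}e^{hW}. \tag{2.18}$$

Use (2.10) with $h=\kappa^{-1}\log(1+\kappa nt/A)$, or with $h=nt/A$ if $\kappa=0$. This gives the first inequality in (1.4). The second follows from $\phi(\xi)\le1+\xi/3$, which is Jensen's inequality.

For (1.5), comparison of power series gives $g(h)\le Ah^2/[2(1-\kappa h/3)]$ for $\kappa h<3$. Take $1/h=\kappa/3+(A/2L)^{1/2}$. Then $(g(h)+L)/h\le(2AL)^{1/2}+\kappa L/3$, and (2.18) applies.

Finally, (2.16) with $h=4t/[(1-f_n)(b-a)^2]$ gives (1.6). □

**Remark.** As in Serfling (1974), $W_k/(N-k)$ is a martingale and $W_k/k$ is a reverse martingale. By convexity of $\operatorname{tr}\exp$ and Doob's inequality, the right side of (2.18) also bounds

$$P\Big[\max_{1\le k\le n}\frac{\lambda(W_k)}{N-k}\ge\frac{nt}{N-n}\Big]\qquad\text{and}\qquad P\Big[\max_{n\le k\le N}\frac{\lambda(W_k)}k\ge t\Big].$$

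Thus (1.4) and (1.6) hold for these probabilities as well.

## 3. Moment inequalities

Both corrections carry over to moments.

**Theorem 3.1.** *For $1\le n<N$ and $\nu\ge1$,*

$$\big(E[\lambda(S_n-n\mu)_+^\nu]\big)^{1/\nu}\le\sigma\sqrt{2(1-f_n)n(\nu+\log d)}+\tfrac13\kappa(\nu+\log d).$$

**Proof.** By (1.5), $\lambda(W)_+$ is stochastically dominated by $(2AZ)^{1/2}+\kappa Z/3$, where $Z-\log d$ is a standard exponential variable. Since $\Gamma(\nu+1)\le\nu^\nu$, we have $\|Z\|_\nu\le\nu+\log d$. Apply Minkowski's inequality and $\|Z^{1/2}\|_\nu\le\|Z\|_\nu^{1/2}$. □

## 4. Other applications

(i) *Sampling the rows of a design matrix.* Let $z_1,\dots,z_N\in\mathbb C^d$ satisfy $\sum z_iz_i^*=1$ and $|z_i|^2\le\ell$, and take $x_i=z_iz_i^*$. Then $\mu=1/N$, $V\preceq\ell/N$ and $-1/N\preceq x_i-\mu\preceq\ell$. Let $n\le N/2$, and put

$$L=\log(2d/\delta),\qquad B=\sqrt{2(1-f_n)n\ell L/N},\qquad c=\frac{N-2n}{N-1}.$$

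Applying (1.5) to $(x_i)$ and to $(-x_i)$ shows that, with probability at least $1-\delta$, the sampled Gram matrix satisfies

$$\frac nN-B-\frac{cL}{3N}\ \preceq\ S_n\ \preceq\ \frac nN+B+\frac{c\ell L}3.$$

(ii) *Rank statistics.* For the two-sample Wilcoxon statistic, the population is $1,\dots,N$. Here $\sigma^2=(N^2-1)/12$ and $\kappa=|N-2n|/2$. With $p=n/N$ and $c>0$, (1.4) yields

$$-\frac1N\log P[S_n-n\mu\ge cN^2]\ge\frac{6c^2}{p(1-p)(1+1/N)+2|1-2p|c}.$$

Serfling considers $p=.5$ and $c=.05$ with $N$ large. His bound gives $.02$, against a limiting value that he reports as $.064$. The present bound gives $.060$.

## 5. Sharpness and open questions

The following statements concern the moment generating function bounds. We do not assert that the resulting tail bounds are attained.

**Lemma 5.1.** *Fix $1\le n<N$.*

(a) *There is a real population, giving equality in (1.2), with the following property. If (2.10) holds for all $h>0$ with $A'$ and $\kappa'$ in place of $A$ and $\kappa$, then $A'\ge A$. If moreover $A'=A$, then $\kappa'\ge\kappa$.*

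(b) *If $N$ or $d$ is even, the factor $1-f_n$ in (2.16) cannot be decreased.*

**Proof.** (a) By the exchange at the start of Section 2, assume $p=n/N\le\frac12$. For the population $1,0,\dots,0$ we have $A=p(1-p)$ and $\kappa=1-2p$. The sum $S_n$ is a Bernoulli variable, so

$$\psi(h)=\tfrac12Ah^2+\tfrac16A\kappa h^3+O(h^4).$$

The proposed exponent is $\frac12A'h^2+\frac16A'\kappa'h^3+O(h^4)$. Let $h\downarrow0$.

(b) It suffices to find a population with $x_k^2=1$ and $\mu=0$, for then $b-a=2$ and $\psi(h)=vh^2/2+O(h^3)$. If $N$ is even, take equally many copies of $1$ and $-1$. If $d$ is even, let $x_k$ be a direct sum of $d/2$ copies of

$$\begin{pmatrix}\cos(2\pi k/N)&\sin(2\pi k/N)\\ \sin(2\pi k/N)&-\cos(2\pi k/N)\end{pmatrix}.\qquad\square$$

Two questions are left open here. One is whether $d$ in (1.4) can be replaced by a multiple of $\operatorname{tr}V/\sigma^2$ while both corrections are retained. The other is whether the two theorems are special cases of a single bound that uses the variance and both ends of the range.

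## References

1. Barber, R. F. (2024). Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. *Electron. Commun. Probab.* **29** 1–13.
2. Bardenet, R. and Maillard, O.-A. (2015). Concentration inequalities for sampling without replacement. *Bernoulli* **21** 1361–1385.
3. Bhatia, R. (1997). *Matrix Analysis.* Springer, New York.
4. Cheng, C. and Barber, R. F. (2026). Concentration inequalities for exchangeable tensors and matrix-valued data. arXiv:2601.20152.
5. Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* **14** 752–779.
6. Greene, E. and Wellner, J. A. (2017). Exponential bounds for the hypergeometric distribution. *Bernoulli* **23** 1911–1950.
7. Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
8. Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.
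9. Lee, S. and Kim, I. (2026). A sharper Hoeffding bound for weighted sums of exchangeable random variables. arXiv:2608.04900.
10. Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* **42** 906–945.
11. Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* **2** 39–48.
12. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.
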